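\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rema}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}{\mathbf n}
\newcommand{\tg}{\mathbf t}

\title[Doppler effect and the critical discount]{Doppler effect and the critical discount for bounded-speed control under periodically moving state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lipschitz regularity of infinite horizon value functions under moving state constraints is usually obtained by taking the discount large. We ask how much discount the motion of the constraints requires by itself. We consider the dynamics $|x'|\le1$, bounded Lipschitz costs of the state, and periodic constraints with bounded boundary. The constraints are $C^{1,\theta}$ in space and Lipschitz in time, and an inward velocity dominates their speed. For $\theta>1/2$, all value functions are Lipschitz exactly when the discount $\lambda$ exceeds a Doppler exponent $\chi$ of the rays that creep along the boundary. For a smooth planar oval close to rest, $\chi$ is given by the periodic orbits of two circle maps. It vanishes when both rotation numbers are irrational, and it is positive for an open dense set of motions. Below the threshold the dimension matters. For one constraint in the plane the optimal H\"older exponent is $\lambda/\chi$, while for a slowly orbiting resonant spherical shell in dimension at least three it is $\max\{\lambda/\chi,1/2\}$.
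\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Discounted control problems with state constraints are standard models in economics, path planning and reinforcement learning. Often the constraints move periodically, as seasonal capacities and rotating machinery do. The regularity of the value function then measures how much a small error in the present state costs over the whole future.

Since Soner's work \cite{Soner}, such regularity has been derived from inward pointing conditions. These allow one feasible trajectory to be tracked by another that starts nearby (cf. \cite{BFV,BV} for finite horizons). On an infinite horizon, Basco and Frankowska \cite{BF} bound the tracking error by $Ce^{Kt}$ times the initial error, and deduce Lipschitz continuity for large discounts. Basco \cite{Basco} takes up this program for Lipschitz moving sets described by $C^{1,\theta}$ inequalities. There $K$ is a sum of two terms. One is the growth rate of the dynamics. The other comes from correcting the trajectory on every unit interval, and it is positive even when the dynamics do not depend on the state. It is classical that a tracking rate $K>\lambda$ yields the H\"older exponent $\lambda/K$ \cite{BCD,HP}. These results give sufficient conditions. They do not say whether the second term reflects an actual instability.

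In this paper we ask whether moving walls can separate trajectories exponentially by themselves, and at what rate. To isolate their effect we take the dynamics $|x'|\le1$ and bounded Lipschitz costs independent of the control. The walls are bounded, periodic, and slower than some inward velocity. The mechanism is as follows. Let two points run at full speed around an obstacle, one behind the other. The gap is stretched where the wall advances and compressed where it recedes. If the wall oscillates in step with the runners, the stretching accumulates. We define its rate $\chi$ and prove the following.
\begin{itemize}
\item The infimum of the positive tracking rates is $\chi$. If $\theta>1/2$, all value functions are Lipschitz if and only if $\lambda>\chi$.
\item For smooth planar ovals in an explicit neighborhood of those at rest, $\chi$ is computed from two circle diffeomorphisms. It is zero at rest, but positive on an open dense set of motions. For a slowly orbiting disc we find it in closed form.
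\item For $\lambda\le\chi$ the optimal H\"older exponent is $\lambda/\chi$ for one constraint in the plane. For a slowly orbiting resonant shell in dimension $n\ge3$ it is $\max\{\lambda/\chi,1/2\}$.
\end{itemize}

The closest analogue we know is the growth of wave energy in a one-dimensional cavity with a moving wall. Circle maps and mode locking were used there by Cooper \cite{Cooper} and by de la Llave and Petrov \cite{LP}, for reflected rays. Rotation numbers also govern Hamilton--Jacobi equations on the circle \cite{BR}. We borrow three standard devices: measure multipliers for state constraints \cite{Vinter}, a selection of times as in Pliss's lemma, and the averaging of second variations from the proof of the Bonnet--Myers theorem.

Section 2 states the problem and Section 3 introduces rays and the exponent $\chi$. Section 4 contains the distance estimate, which Section 5 applies to the value function. Section 6 treats planar obstacles and Section 7 the role of the dimension.

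\section{Formulation of the Problem and Background}

For $\lambda>0$ we consider the problem
\begin{equation*}\tag{$\mathcal P$}
\begin{aligned}
\text{minimize}\quad&\int_t^\infty e^{-\lambda s}\ell(s,x(s))\,ds\\
\text{subject to}\quad&|x'(s)|\le1\ \text{ a.e.},\qquad x(t)=\bar x,\\
&h_i(s,x(s))\le0\quad\forall s\ge t,\ i=1,\dots,m.
\end{aligned}
\end{equation*}
Its value is $V(t,\bar x)$. A \emph{Lagrangian} is a bounded function $\ell:\R\times\R^n\to\R$, measurable in time and Lipschitz in space uniformly in time. We put
\[
\Omega(t)=\{x:\max_ih_i(t,x)\le0\},\qquad \Sigma=\{(t,x):\max_ih_i(t,x)=0\}.
\]
A \emph{feasible trajectory} is a $1$-Lipschitz arc with $x(t)\in\Omega(t)$. An index $i$ is \emph{active} at $(t,x)$ if $h_i(t,x)=0$.

\begin{assumptions}\label{ass}
The sets $\Omega(t)$ are nonempty, and there are $\theta\in\,]0,1]$, $L\ge0$ and $k,P>0$ such that:
\begin{enumerate}
\item The spatial gradients $\nabla h_i$ are bounded, and
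\[
|h_i(t,x)-h_i(s,x)|\le L|t-s|,\qquad|\nabla h_i(t,x)-\nabla h_i(t,y)|\le k|x-y|^\theta.
\]
\item The $h_i$ are $P$-periodic in $t$, and $x$ is bounded on $\Sigma$.
\item At each point of $\Sigma$ some unit vector $v$ satisfies $\ip{\nabla h_i}{v}<-L$ for all active $i$.
\end{enumerate}
\end{assumptions}

These assumptions are in force throughout.

\begin{rema}
The inward pointing condition of \cite{Basco} does not compare the inward speed with $L$. Some comparison is necessary: the tube $\Omega(t)=[2t,\infty[$ contains no feasible trajectory on an infinite horizon. We do not use the results of \cite{Basco}.
\end{rema}

\subsection{Preliminaries and Notations}
We write $\hat p=p/|p|$, with $\hat0=0$. Functions of bounded variation are right-continuous, and $p(t-)$ is the left limit. The positive constants $c,C$ may change from line to line. By (1) and Ascoli's theorem, $\nabla h_i$ is continuous in $(t,x)$.

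\begin{lemm}[Uniform Inward Velocities]\label{inward}
There are $r>L$ and $\tau>0$ such that, for every $a\in\R$ and $\xi\in\Omega(a)$, some unit vector $v$ satisfies
\[
\ip{\nabla h_i(t,x)}v\le-r\quad\text{whenever }|t-a|\le\tau,\ |x-\xi|\le\tau,\ h_i(t,x)\ge0.
\]
Moreover, a feasible trajectory on $[a,\infty[$ starts from $\xi$.
\end{lemm}

\begin{proof}
Suppose the first claim fails at $(a_j,\xi_j)$ for $r=L+1/j$ and $\tau=1/j$. These points approach $\Sigma$, so modulo periods a subsequence converges to a point of $\Sigma$. The vector given by (3) at that point works for large $j$, a contradiction.

Along $\xi+(t-a)v$, $a\le t\le a+\tau$, the function $h_i$ has derivative at most $L-r<0$ almost everywhere on the set where it is positive. So this arc is feasible, and the construction can be repeated.
\end{proof}

\section{Rays and the Doppler Exponent}

Let $x$ be feasible on an interval $I$ and let $p:I\to\R^n$ have locally bounded variation. Consider the system
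\begin{equation}\label{ray}
\ip p{x'}=|p|\ \text{ a.e.},\qquad dp=d\nu+\sum_i\nabla h_i(t,x(t))\,d\mu_i .
\end{equation}
Here $\nu$ is a locally finite vector measure, and $\mu_i\ge0$ is a locally finite measure concentrated on the times at which $i$ is active. We set $\mu=\sum_i\mu_i$.

\begin{definition}
A solution of \eqref{ray} is a \emph{ray} if $I$ is open, $\nu=0$ and $p\not\equiv0$. It is a \emph{forced ray} if $I=[a,b[$ and
\begin{equation}\label{start}
\ip{\hat p(a-)}{\nabla h_i(a,x(a))}\ge-L\quad\text{for all $i$ active at $(a,x(a))$}.
\end{equation}
Here $p(a-)$ is $p(a)$ minus the atom at $a$ of the right side of the second equation in \eqref{ray}.
\end{definition}

A ray has unit speed. It is straight away from the walls and bends around them like a taut string. If the $h_i$ are $C^1$ and $p$ is continuous, then along a ray
\[
d|p|=-\sum_i\partial_th_i\,d\mu_i .
\]
Thus $|p|$ changes only at a moving wall, as a frequency does in the Doppler effect.

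\begin{prop}[A Priori Bounds]\label{apriori}
For every $T>0$ there is $C_T$ such that rays and forced rays have the following properties.
\begin{enumerate}
\item[(i)] If $i$ is active at an interior time $t$, then $\ip{\hat p(t-)}{\nabla h_i}\ge-L$ and $\ip{\hat p(t)}{\nabla h_i}\le L$.
\item[(ii)] For $s\le t\le s+T$ in $I$,
\[
|p(s-)|+|p(s)|+\mu([s,t])\le C_T\big(|p(t)|+|\nu|([s,t])\big).
\]
If $s<t$, the same holds with $p(t-)$ and $[s,t[$ in place of $p(t)$ and $[s,t]$.
\item[(iii)] Along a ray, $p$ never vanishes and $|p(s)|\le C_T|p(t)|$ for $|t-s|\le T$. Moreover $|p(t)|\le\frac{r+L}{r-L}|p(t+\tau)|$.
\end{enumerate}
\end{prop}

\begin{proof}
(i): We may assume $p(t-)\ne0$. Then $x(s)=x(t)-(t-s)(\hat p(t-)+o(1))$ as $s\uparrow t$. Hence
\[
0\ge h_i(s,x(s))\ge-(t-s)\big(\ip{\hat p(t-)}{\nabla h_i}+L+o(1)\big).
\]
The other inequality follows in the same way from $s\downarrow t$. In particular, restrictions to subintervals $[a',b'[$ are forced rays.

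(ii): For a smooth convex $f$ one has $df(p)\ge\ip{\nabla f(p(t-))}{dp}$. Take $f=(\eps^2+|\cdot|^2)^{1/2}$ and let $\eps\to0$. By (i) and \eqref{start},
\[
d|p|\ge\ip{\hat p(t-)}{dp}\ge-L\,d\mu-d|\nu|.
\]
Let $v$ be given by Lemma \ref{inward} at $(s,x(s))$, and let $L/r\le\kappa<1$. On $[s,s+\tau]\cap I$ the function $E=|p|-\kappa\ip vp$ satisfies
\[
dE\ge(\kappa r-L)\,d\mu-2\,d|\nu|,\qquad(1-\kappa)|p|\le E\le(1+\kappa)|p|.
\]
With $\kappa>L/r$ this gives (ii) for $T=\tau$. The general case follows by iteration, and the half-open version by a limit.

(iii): The choice $\kappa=L/r$ gives the last assertion. The pair $x(-t)$, $-p((-t)-)$ is a ray for the constraints $h_i(-t,x)$, which satisfy the same assumptions. So (ii) applies in both directions of time.
\end{proof}

Let $D(T)$ be the supremum of $1$ and of all ratios $|p(t)|/|p(t+T)|$ along rays. The function $\log D$ is nonnegative, subadditive and locally bounded.

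\begin{definition}
The \emph{Doppler exponent} of the constraints is
\[
\chi=\lim_{T\to\infty}\frac{\log D(T)}T=\inf_{T>0}\frac{\log D(T)}T .
\]
\end{definition}

By Proposition \ref{apriori},
\[
0\le\chi\le\frac1\tau\log\frac{r+L}{r-L}.
\]
In particular $\chi=0$ for constraints at rest.

\begin{lemm}[Compactness]\label{compact}
Let $(x_j,p_j)$ be forced rays on $[a_j,b_j[$, with $a_j\to a\in\R$ and $b_j\to b\in\,]a,\infty]$. Suppose that $x_j(a_j)$ and $\sup|p_j|$ are bounded, and that the total variation of $\nu_j$ tends to $0$. Then a subsequence of $p_j$ converges to some $p$ outside a countable subset of $]a,b[$, and either $p\equiv0$ or $p$ belongs to a ray on $]a,b[$.
\end{lemm}

\begin{proof}
By Proposition \ref{apriori}(ii), the measures $\mu_i^j$ are locally bounded. Along a subsequence, $x_j\to x$ locally uniformly, $x_j'\to x'$ and $\mu^j_i\to\mu_i$ weakly$^*$, and $p_j\to p$ as in Helly's theorem. Then $p_j\to p$ in $L^1_{\rm loc}$. The equations \eqref{ray} and $h_i(t,x_j(t))\,d\mu^j_i=0$ pass to the limit.
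\end{proof}

\begin{prop}[Extremal Ray]\label{extremal}
If $\chi>0$, some ray on a half-line $]a,\infty[$ satisfies $|p(t)|\le Ce^{-\chi t}$.
\end{prop}

\begin{proof}
Let $j$ be large. Since $D(j^2)\ge e^{\chi j^2}$, there are a ray $(x_j,p_j)$ and an interval $[s_j,b_j]$ of length $j^2$ such that $g(t)=e^{(\chi-1/j)t}|p_j(t)|$ satisfies $g(s_j)\ge\frac12e^jg(b_j)$. Choose $a_j\in[s_j,b_j]$ with $g\le2g(a_j)$ on this interval. Then $|p_j(a_j)|\ge\frac14e^j|p_j(b_j)|$, so $b_j-a_j\to\infty$ by Proposition \ref{apriori}(iii).

Normalize so that $|p_j(a_j)|=1$ and $a_j\in[0,P]$. We have
\[
|p_j(t)|\le2e^{-(\chi-1/j)(t-a_j)}\quad\text{on }[a_j,b_j].
\]
Thus $p_j$ changes within a bounded time after $a_j$. This requires a contact with $\Sigma$, so $x_j(a_j)$ is bounded. Now apply Lemma \ref{compact}. The limit is nonzero by Proposition \ref{apriori}(iii).
\end{proof}

\section{Sharp Distance Estimates on Trajectories}

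We first show that the rate $\chi$ also controls forced rays.

\begin{lemm}\label{duhamel}
For each $K>\chi$ there is $C_*$ such that every forced ray on $[a,\infty[$ with $p(t)=0$ for large $t$ satisfies
\[
|p(a-)|\le C_*\int_{[a,\infty[}e^{K(t-a)}\,d|\nu|(t).
\]
\end{lemm}

\begin{proof}
Choose $T>2$ with $C_1^2D(t)<e^{KT}$ for all $t\in[T-2,T]$. By iteration, it suffices to find $C$ such that every forced ray on $[a,\infty[$ satisfies
\[
|p(a-)|\le e^{KT}|p((a+T)-)|+C|\nu|([a,a+T[).
\]
If there is no such $C$, we find forced rays with
\[
|p_j(a_j-)|=1,\qquad|p_j((a_j+T)-)|<e^{-KT},\qquad|\nu_j|([a_j,a_j+T[)\to0.
\]
By periodicity we may assume $a_j\to a$. Restrict them to $[a_j,a_j+T[$. Since $e^{-KT}<1$, we have $\mu^j\ne0$ for large $j$, so $x_j(a_j)$ is bounded. The $p_j$ are bounded by Proposition \ref{apriori}(ii).

Let $p$ be the limit from Lemma \ref{compact}. Take points of convergence $s\in\,]a,a+1[$ and $t\in\,]a+T-1,a+T[$. Proposition \ref{apriori}(ii) gives $1\le C_1|p(s)|$ and $|p(t)|\le C_1e^{-KT}$. So the limit is a ray and $C_1^2D(t-s)\ge e^{KT}$, a contradiction.
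\end{proof}

\begin{theo}[Optimal Tracking Rate]\label{track}
Let $K>\chi$. There is $C$ with the following property. For every $t_0$, every feasible trajectory $\bar x$ on $[t_0,\infty[$ and every $x^1\in\Omega(t_0)$, some feasible trajectory $x$ with $x(t_0)=x^1$ satisfies
\begin{equation}\label{tracking}
|x(t)-\bar x(t)|\le Ce^{K(t-t_0)}|x^1-\bar x(t_0)|\qquad\forall t\ge t_0.
\end{equation}
If $0\le K<\chi$, no such $C$ exists.
\end{theo}

\begin{proof}
1) \emph{The case $K>\chi$.} Increasing $L$ slightly, we may assume $0<L<r$. Put $d=|x^1-\bar x(t_0)|$. If $kd^\theta>L$, any feasible trajectory from $x^1$ will do, because its distance from $\bar x$ is at most $d+2(t-t_0)$. So assume $kd^\theta\le L$.

Fix $T>t_0$ and $N=C_*+1$. By Ascoli's theorem, some $x$ minimizes
\[
\Psi(y)=\max_{t_0\le t\le T}e^{-K(t-t_0)}|y(t)-\bar x(t)|+N|y(t_0)-x^1|
\]
over all feasible trajectories on $[t_0,T]$, with free initial point. We have $\Psi(x)\le\Psi(\bar x)=Nd$. It suffices to show that $x(t_0)=x^1$, since a limit as $T\to\infty$ then gives \eqref{tracking}.

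Suppose not, and let $w$ be the unit vector along $x(t_0)-x^1$. Let $\mathcal X$ be the convex set of all $1$-Lipschitz arcs. Consider the continuous convex function on $C([t_0,T];\R^n)$ given by
\[
M(y)=\max\Big\{\Psi(y)-\Psi(x),\ \max_{i,t}\big[h_i(t,x(t))+\ip{\nabla h_i(t,x(t))}{y(t)-x(t)}\big]\Big\}.
\]
It vanishes at $x$. It is nonnegative on $\mathcal X$, since $M(y)<0$ would make $x+s(y-x)$ feasible and better than $x$ for small $s>0$. Hence a subgradient of $M$ at $x$ is nonnegative on $\mathcal X-x$. By the rule for subgradients of a maximum, it is a measure
\[
\sigma Nw\,\delta_{t_0}+\nu+\sum_i\nabla h_i\,\mu_i,
\]
where $\sigma\ge0$, the $\mu_i\ge0$ are concentrated on active times, and
\[
\sigma+\mu([t_0,T])=1,\qquad\int e^{K(t-t_0)}d|\nu|\le\sigma.
\]

Let $p(t)$ be the mass that this subgradient gives to $[t_0,t]$, and set $p(t_0-)=\sigma Nw$. Since $\mathcal X$ is invariant under translations, $p(T)=0$. Integration by parts gives $\int\ip p{y'-x'}\,dt\le0$ for $y\in\mathcal X$, so \eqref{ray} holds. Next, $x^1\in\Omega(t_0)$ and $|x(t_0)-x^1|\le d$. So Taylor's formula gives $\ip w{\nabla h_i}\ge-kd^\theta\ge-L$ for the indices active at $(t_0,x(t_0))$. This proves \eqref{start}.

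Extend $x$ feasibly and $p$ by zero beyond $T$. Lemma \ref{duhamel} yields $\sigma N\le C_*\sigma$, so $\sigma=0$ and $\nu=0$. Then $\mu=0$ by Proposition \ref{apriori}(ii), a contradiction.

2) \emph{The case $0\le K<\chi$.} Let $(x,p)$ be the ray of Proposition \ref{extremal}. Move the origin of time to a continuity point of $p$, and normalize $|p(0)|=1$. Take $v$ from Lemma \ref{inward} at $(0,x(0))$, fix $\kappa\in\,]L/r,1[$, and put
\[
x^d=x(0)+d(\kappa v-p(0)).
\]
For active $i$ we have $\ip{\nabla h_i}{\kappa v-p(0)}\le L-\kappa r<0$. So $x^d\in\Omega(0)$ for small $d>0$.

Let $y$ be any feasible trajectory from $x^d$. Set $z=x-y$ and $G=\ip pz$. Then
\begin{equation}\label{G0}
G(0)\ge(1-\kappa)d,\qquad G(t)\le Ce^{-\chi t}|z(t)|.
\end{equation}
Since $x'=\hat p$ and $|y'|\le1$, we have $\ip p{z'}\ge\frac12|p||z'|^2$. Therefore
\begin{equation}\label{dG}
dG\ge\tfrac12|p||z'|^2dt+\sum_i\ip{\nabla h_i}z\,d\mu_i,\qquad
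\ip{\nabla h_i}z\ge-k|z|^{1+\theta}\quad\mu_i\text{-a.e.},
\end{equation}
where the last bound follows from $h_i(t,y(t))\le0=h_i(t,x(t))$.

If \eqref{tracking} held, we could choose $y$ with $|z(t)|\le Ce^{Kt}d$. For fixed $T$, \eqref{G0} and \eqref{dG} would give
\[
(1-\kappa)d-O(d^{1+\theta})\le Ce^{(K-\chi)T}d.
\]
Letting $d\to0$ and then $T\to\infty$ gives a contradiction.
\end{proof}

\section{Lipschitz and H\"older Continuity}

\begin{definition}
The \emph{optimal exponent} $\alpha(\lambda)$ is the supremum of the $\alpha\in[0,1]$ such that $V(t,\cdot)$ is $\alpha$-H\"older on $\Omega(t)$ for every Lagrangian and every $t$.
\end{definition}

\begin{theo}[Critical Discount]\label{value}
Consider Assumptions \ref{ass}.
\begin{enumerate}
\item[(i)] If $\lambda>\chi$, then for every Lagrangian $e^{\lambda t}V(t,\cdot)$ is Lipschitz on $\Omega(t)$, uniformly in $t$. If $0<\lambda\le\chi$, then $\alpha(\lambda)\ge\lambda/\chi$.
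\item[(ii)] If $\theta>1/2$ and $0<\lambda\le\chi$, then $V(t,\cdot)$ fails to be Lipschitz for some Lagrangian and some $t$. Moreover
\[
\alpha(\lambda)\le\max\Big\{\frac\lambda\chi,\ \frac{2-\theta}{1+\theta}\Big\}.
\]
\item[(iii)] If $n=2$, $m=1$ and $0<\lambda\le\chi$, then $\alpha(\lambda)=\lambda/\chi$.
\end{enumerate}
\end{theo}

\begin{proof}
We begin with (i). Let $K>\chi$, $\alpha\le1$ and $\alpha K<\lambda$. For $x^0,x^1\in\Omega(t)$ at distance $d$, Theorem \ref{track} gives
\[
e^{\lambda t}|V(t,x^1)-V(t,x^0)|\le C\int_0^\infty e^{-\lambda s}\min\{1,e^{Ks}d\}\,ds\le\frac{Cd^\alpha}{\lambda-\alpha K}.
\]

For (ii) and (iii) we keep the notation of step 2) above. Take $\ell(t,\xi)=\min\{1,|\xi-x(t)|\}$ for $t\ge0$, so that $V(0,x(0))=0$. Let $\eta$ be the cost of $y$. Since $z$ is $2$-Lipschitz,
\begin{equation}\label{spike}
\eta\ge c\,e^{-\lambda t}\min\{1,|z(t)|\}^2\qquad\forall t\ge0.
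\end{equation}

Next, we show (ii). Put $q=(1+\theta)/(2-\theta)$, so that $1<q\le1+\theta$. On an interval of length between $1$ and $2$, the Gagliardo--Nirenberg inequality reads
\[
\|z\|_\infty\le C\big(\|z'\|_2^{2/3}\|z\|_1^{1/3}+\|z\|_1\big).
\]
If $|z|\le1$ there, Young's inequality gives, for any $\delta>0$,
\[
\|z\|_\infty^{1+\theta}\le\delta\|z'\|_2^2+C(\delta)\|z\|_1^q.
\]

Suppose that $t\ge1$ and $|z|\le1$ on $[0,t]$. Split $]0,t]$ into such intervals $I_j$, with integer left endpoints $j$. By Proposition \ref{apriori}, $|p|\ge c|p(j)|$ on $I_j$ and $\mu(I_j)\le C|p(j)|$. So \eqref{dG}, with $\delta$ small, bounds the increment of $G$ on $I_j$ from below by $-Ce^{-\chi j}\|z\|_{1,I_j}^q$. Since $\sum_je^{-\lambda j}\|z\|_{1,I_j}\le C\eta$ and $q>1$, we obtain
\begin{equation}\label{Glow}
G(t)\ge(1-\kappa)d-C\eta^q\max\{1,e^{(q\lambda-\chi)t}\}.
\end{equation}

Let $\gamma=\max\{\lambda/\chi,1/q\}$ and $T=\chi^{-1}\log(1/d)$, with $d$ small. Suppose $\eta\le\eps d^\gamma$. For small $\eps$, \eqref{spike} gives $|z|\le C\sqrt\eps<1$ on $[0,T]$. Then \eqref{Glow} and \eqref{G0} give
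\[
(1-\kappa-C\eps^q)d\le G(T)\le C\sqrt\eps\,d.
\]
This is impossible for some $\eps>0$ independent of $d$ and $y$. Hence $V(0,x^d)\ge\eps d^\gamma$. Since $|x^d-x(0)|\le2d$, we get $\alpha(\lambda)\le\gamma$.

Suppose now that $V(0,\cdot)$ is Lipschitz. Then we can choose $y$ with $\eta\le Bd$, where $B$ does not depend on $d$. Fix any $T>1$. For small $d$, \eqref{spike} and \eqref{Glow} give $|z|\le1$ and $G\ge(1-\kappa)d/2$ on $[1,T]$. Thus $|z(t)|\ge cde^{\chi t}$ there. As $\lambda\le\chi$, it follows that $B\ge c(T-1)$, which is false for large $T$.

Finally, we show (iii). Write $h=h_1$. At an active time, $p(t)=p(t-)+s\nabla h$ with $s\ge0$. Convexity of the norm and Proposition \ref{apriori}(i) give
\[
-L\le\ip{\hat p(t-)}{\nabla h}\le\ip{\hat p(t)}{\nabla h}\le L .
\]
Also $|\nabla h|\ge r>L$. So $\hat p(t-)$ and $\nabla h$ are uniformly transversal, and in the plane this implies
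\[
|z|\le C\big(|\ip{\hat p(t-)}z|+|\ip{\nabla h}z|\big).
\]
Suppose $|z|\le\rho$ with $\rho$ small. If $\ip{\nabla h}z<0$, its modulus is at most $k\rho^\theta|z|$, so it can be absorbed in the left side. Whatever the sign, we conclude that
\[
\ip{\nabla h}z\ge-C\rho^\theta|G(t-)|/|p(t-)|.
\]

Fix $0<\eps<\min\{1,\chi\}/2$. By \eqref{dG} and Proposition \ref{apriori}, we can choose $\rho$ so that $dG\ge-|G(t-)|\,d\Lambda$ as long as $|z|\le\rho$, where the measure $\Lambda\ge0$ has mass at most $\eps$ on unit intervals. Since $\log(1-s)\ge-2s$ for $0\le s\le1/2$, the function $G$ stays positive and $d\log G\ge-2\,d\Lambda$. Thus $G(t)\ge G(0)e^{-2\eps(t+1)}$, and $|z(t)|\ge cde^{(\chi-2\eps)t}$ by \eqref{G0}.

So, for small $d$, $|z|$ reaches $\rho$ at a first time $t_1$, and $e^{(\chi-2\eps)t_1}\le C/d$. By \eqref{spike}, $V(0,x^d)\ge c(\eps)d^{\lambda/(\chi-2\eps)}$. Let $\eps\to0$ and use (i).
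\end{proof}

\section{Resonance for Planar Obstacles}

Let $\Omega(t)$ be the complement of an open convex obstacle in $\R^2$. We assume that its support function $S(t,\phi)$ is smooth and $P$-periodic in $t$. Put $\nn=(\cos\phi,\sin\phi)$ and $\tg=\nn_\phi$. The boundary point with outer normal $\nn$, the normal speed and the radius of curvature are
\[
X=S\nn+S_\phi\tg,\qquad\beta=S_t,\qquad\varrho=S+S_{\phi\phi}.
\]
Thus $X_t=\beta\nn+\beta_\phi\tg$ and $X_\phi=\varrho\tg$. Let $\Delta$ be the diameter of the union of all positions of the obstacle. We denote by $\mathcal S$ the set of those $S$ for which, everywhere,
\begin{equation}\label{class}
\varrho>0,\qquad\beta^2+\beta_\phi^2<1,\qquad\big(\sqrt{1-\beta^2}-|\beta_\phi|\big)^2>(\varrho+\Delta)|\beta_t|.
\end{equation}
This set is $C^2$-open and contains every oval at rest with $\varrho>0$. A smooth truncation of the signed distance provides a function $h$ with $\nabla h=-\nn$ on the boundary. It satisfies Assumptions \ref{ass} with $m=\theta=1$ and $L=\max|\beta|$.

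Let $f_\pm$ be the circle diffeomorphisms obtained by solving, over one period,
\begin{equation}\label{circle}
\phi'=g_\pm(t,\phi):=\frac{\pm\sqrt{1-\beta^2}-\beta_\phi}{\varrho}.
\end{equation}

\begin{theo}[Mode Locking]\label{lock}
For $S\in\mathcal S$,
\begin{equation}\label{formula}
\chi=\max\Big(\{0\}\cup\Big\{\frac{\log(f^j)'(\phi)}{jP}:\ f\in\{f_+,f_-\},\ j\ge1,\ f^j(\phi)=\phi\Big\}\Big).
\end{equation}
In particular, if both rotation numbers are irrational, all value functions are Lipschitz for every $\lambda>0$. On the other hand, $\chi>0$ on a subset of $\mathcal S$ that is open and dense in the $C^\infty$ topology.
\end{theo}

\begin{proof}
1) \emph{A ray that leaves the obstacle does not return.} Between two consecutive contacts it would be a segment of unit speed. Its distance from the obstacle is
\[
b(t)=\max_\phi\big(\ip{x(t)}\nn-S(t,\phi)\big).
\]
This function would be smooth between the contacts and would have a maximum with value in $]0,\Delta]$. At that time $b'=\ip{x'}\nn-\beta=0$, so $|\ip{x'}\tg|=\sqrt{1-\beta^2}$. By \eqref{class},
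\[
b''=\frac{(\ip{x'}\tg-\beta_\phi)^2}{\varrho+b}-\beta_t>0,
\]
a contradiction. So the contact times form an interval. Before and after it $p$ is constant, and jumps at its ends change $|p|$ by a bounded factor.

2) \emph{Motion along the obstacle.} Inside the contact interval, $x=X(t,\phi(t))$ with $\phi$ Lipschitz, and $x'=\beta\nn+(\beta_\phi+\varrho\phi')\tg$. Since $|x'|=1$, we get $\phi'=g_\pm$ almost everywhere. The sign is that of $J=\ip p{X_\phi}$, and $|J|=\varrho|p|\sqrt{1-\beta^2}$ is comparable to $|p|$.

Since $dp$ is orthogonal to $X_\phi$, the function $J$ is absolutely continuous. So the sign is constant, and we write $g$ for the corresponding $g_\pm$. Differentiating the identity $|X_t+gX_\phi|^2=1$ in $\phi$, we find
\begin{equation}\label{J}
J'=\ip p{X_{t\phi}+gX_{\phi\phi}}=-g_\phi J.
\end{equation}

Conversely, take a solution of \eqref{circle} and put $x=X(t,\phi(t))$. Choose $p$ to be a positive multiple of $x'$ with $J'=-g_\phi J$. The same computation gives $\ip{p'}{X_\phi}=0$, so $p'=-\zeta\nn$ for a scalar function $\zeta$. Differentiating $\ip{x'}\nn=\beta$ gives $\ip{x''}\nn=\beta_t-\varrho g^2<0$. Since $-\zeta\ip\nn{x''}=|p||x''|^2$, we have $\zeta>0$. So $(x,p)$ is a ray.

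3) \emph{The formula.} By \eqref{J}, $J(s)/J(t)$ is the derivative of the flow of \eqref{circle} from time $s$ to time $t$. Hence
\[
\chi=\max_{f=f_\pm}\ \lim_{j\to\infty}\frac1{jP}\log\max_\phi(f^j)'(\phi).
\]
By the Krylov--Bogolyubov argument, $P$ times this limit is the largest average of $\log f'$ over ergodic invariant probability measures. We use the Poincar\'e theory of circle maps \cite[Chapter 11]{KH}. If the rotation number is rational, these measures are carried by periodic orbits. If it is irrational, $f$ is uniquely ergodic, so $j^{-1}\log(f^j)'$ converges uniformly to a constant. That constant is $0$, because $(f^j)'$ has mean $1$. This proves \eqref{formula}.

4) \emph{Genericity.} A periodic point with multiplier greater than $1$ persists under small perturbations, which gives openness.

For density, replace $S$ by $S+\eps$. This adds $\eps$ to $\varrho$ and leaves $\beta$ unchanged. As $g_+>0$, the lift $F_\eps$ of $f_+$ satisfies $\partial_\eps F_\eps^j<0$ for all $j\ge1$. In such a family the rotation number is continuous, and strictly monotone at irrational values \cite[Section 11.1]{KH}. After an arbitrarily small perturbation we may therefore assume that $H=F_0^j-\mathrm{id}-2\pi l$ has a zero, for some integers $j\ge1$ and $l$.

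We may also assume $H\not\equiv0$. Otherwise all orbits of $\phi'=g_+$ on the torus are closed. Add to $S$ a small multiple of a smooth function equal to $1$ near one orbit and to $0$ near another. This breaks the first orbit and preserves the second.

Now $H_\eps=F_\eps^j-\mathrm{id}-2\pi l$ takes both signs for all small $\eps$ of a suitable sign. Since $\partial_\eps H_\eps\ne0$, Sard's theorem shows that its zeros are simple for almost every $\eps$. At one of them $H_\eps'>0$, and so $\chi>0$.
\end{proof}

\begin{coro}[Orbiting Disc]\label{disc}
Let the obstacle be the disc of radius $R$ centered at $a(\cos\omega t,\sin\omega t)$, where $a,\omega>0$, $\omega R\le2$ and $\omega a\le1/10$. If $|R-1/\omega|\ge a$, then $\chi=0$. If $|R-1/\omega|<a$, then
\[
\chi=\omega\tan A,\qquad A=\arccos\frac{1+\omega^2(R^2-a^2)}{2\omega R}.
\]
\end{coro}

\begin{proof}
Put $L=\omega a$, $w=\omega R$ and $\psi=\phi-\omega t$. Then $S=R+a\cos\psi$, $\beta=L\sin\psi$, $\varrho=R$ and $\Delta=2R+2a$. Condition \eqref{class} holds because $(1-L)^2>L(3w+2L)$. Equation \eqref{circle} becomes autonomous:
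\[
R\psi'=\pm\sqrt{1-L^2\sin^2\psi}-L\cos\psi-w.
\]
Without equilibria, its flow has bounded derivative. Equilibria exist only for the sign $+$, and exactly when $|w-1|\le L$. In that case they are all the periodic points of $f_+$. They come in pairs $\pm\psi$ and satisfy
\[
\sqrt{1-\beta^2}=w+L\cos\psi=\frac{1+w^2-L^2}{2w},\qquad\partial_\phi g_+=\frac{\omega\beta}{\sqrt{1-\beta^2}}.
\]
The conclusion follows from \eqref{formula}.
\end{proof}

At exact resonance, $\omega R=1$, the critical discount is asymptotic to $L/R$ as the speed $L$ of the disc tends to zero.

\section{The Role of the Dimension}

In the plane, a trajectory that lags behind a creeping ray cannot recover by staying near it. Around a ball in space it can gain a time $d$ by moving sideways by about $\sqrt d$. We show that this makes the bound in Theorem \ref{value}(ii) sharp for $\theta=1$.

Let $\mathcal A=\{z\in\R^n:1\le|z|\le2\}$ and $\Omega(t)=o(t)+\mathcal A$, where the center $o$ is smooth and periodic with $|o'|<1$. A smooth $1$-Lipschitz function of $|x-o(t)|$, equal to the signed distance near the walls, provides a constraint satisfying Assumptions \ref{ass} with $m=\theta=1$.

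\begin{prop}[Catching Up]\label{catch}
Let $n\ge3$. There are $\eta,T,C,d_0>0$ such that the following holds whenever $|o'|,|o''|,|o'''|\le\eta$. Let $\bar x$ be feasible on $[t_0,t_0+T]$, and let $x^1\in\Omega(t_0)$ with $d=|x^1-\bar x(t_0)|\le d_0$. Then some feasible trajectory $x$ satisfies
\[
x(t_0)=x^1,\qquad x(t_0+T)=\bar x(t_0+T),\qquad\|x-\bar x\|_\infty\le C\sqrt d.
\]
\end{prop}

\begin{proof}
Take $t_0=0$, $T>2$, $\eta\le1/20$ and $\eps=2\sqrt d$. Constants written $C$ or $C_0$ are independent of $T$ and $\eta$, and those written $C(T)$ are independent of $\eta$. Put $z=\bar x-o$, so that $|z'|\le21/20$.

Let $N(t,\cdot)$ be the gauge of the ball $\{w:|w+o'(t)|\le1\}$ of admissible relative velocities. Write
\[
Q=\tfrac12(1+N^2)=\tfrac12(1+|w|^2)+E(t,w).
\]
Then $Q\ge\max\{N,1/2\}$ and $Q(s,z'(s))\le1$. The term $E$ is a function of $(o'(t),w)$ that is smooth for $w\ne0$, positively $2$-homogeneous in $w$, and zero when $o'=0$. So on $\{|w|\le3\}$ the function $E$, its gradient in $(t,w)$ and the Lipschitz constant of that gradient are bounded by $C\eta$.

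1) \emph{Sideways variations.} Write $z=\varrho u$ with $|u|=1$. The equations $e_j'=-\ip{e_j}{u'}u$ transport an orthonormal basis $e_1,\dots,e_{n-1}$ of $u^\perp$. Let $\xi(s)=\min\{1,s,T-s\}$. For each of the $2(n-1)$ choices $e=\pm e_j$ define
\[
U=\cos(\eps\xi)\,u+\sin(\eps\xi)\,e,\qquad Z=\big(\varrho-\eps^2\xi^2(\varrho-1)\big)U.
\]
The arc $Z$ lies in $\mathcal A$ and has the same endpoints as $z$. Let $\mathsf M$ denote the mean over the choices of $e$. Terms odd in $e$ cancel, so
\begin{equation}\label{mean}
|Z-z|+|Z'-z'|\le C\eps,\qquad|\mathsf MZ'-z'|\le C\eps^2.
\end{equation}
On $[1,T-1]$ we have $|U'|^2=|u'|^2-\sin^2\eps\,(|u'|^2-\ip e{u'}^2)$. Hence
\[
\mathsf M|U'|^2=\Big(1-\frac{n-2}{n-1}\sin^2\eps\Big)|u'|^2 .
\]
On the same interval the radial speed is multiplied by $1-\eps^2$, and the radius is not increased. Since $n\ge3$, for small $\eps$ we obtain
\begin{equation}\label{gain}
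\mathsf M|Z'|^2\le(1-\eps^2/3)|z'|^2\quad\text{on }[1,T-1].
\end{equation}

2) \emph{Change of time.} We visit $Z(s)$ at time $t(s)=s+\delta(s)$, where
\[
\delta(0)=\eps^2,\qquad\delta'=Q(s+\delta,Z')-Q(s,z')-\eps^2\big(1-Q(s,z')\big).
\]
Then $t'\ge Q(t,Z')\ge\max\{N(t,Z'),1/2\}$, so the resulting relative velocity is admissible. Gronwall's lemma gives $|\delta|\le C(T)\eps$. Expand $E$ at $(s,z')$, take the mean, and use \eqref{mean}. This yields
\[
\big|(\mathsf M\delta)'-B-E_t(s,z')\,\mathsf M\delta\big|\le C(T)\eta\eps^2,
\]
where
\[
B=\tfrac12\big(\mathsf M|Z'|^2-|z'|^2\big)-\tfrac12\eps^2(1-|z'|^2).
\]
By \eqref{mean}, $|B|\le C_0\eps^2$, and so $|\mathsf M\delta|\le C(T)\eps^2$. By \eqref{gain}, on $[1,T-1]$ we have $B\le\eps^2(|z'|^2/3-1/2)\le-\eps^2/8$. Therefore
\[
\mathsf M\delta(T)\le\eps^2\big(1+2C_0-(T-2)/8+C(T)\eta\big).
\]
Choose first $T$ and then $\eta$ so that the right side is negative. Then $t(T)<T$ for at least one choice of $e$.

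3) \emph{Conclusion.} The points $x^1-o(0)$ and $z(0)$ are joined in $\mathcal A$ by an arc of length at most $2d$. Follow it during $[0,\eps^2]$ at relative speed at most $1/2$. Then follow the chosen $Z$ as in step 2), and stay at $z(T)$ until time $T$. Adding $o(t)$ gives a feasible trajectory within $C(T)\eps$ of $\bar x$ that ends at $\bar x(T)$.
\end{proof}

\begin{theo}[Dependence on the Dimension]\label{dimension}
Let $n\ge2$, $\gamma(t)=(\cos t,\sin t,0,\dots,0)$ and
\[
o=(1-\cos A)\gamma-(\sin A)\gamma',\qquad\Omega(t)=o(t)+\mathcal A.
\]
For all sufficiently small $A>0$ we have $\chi\ge\tan A$, and for $0<\lambda\le\chi$
\[
\alpha(\lambda)=\begin{cases}\lambda/\chi&\text{if }n=2,\\ \max\{\lambda/\chi,\,1/2\}&\text{if }n\ge3.\end{cases}
\]
\end{theo}

\begin{proof}
The vector $\gamma-o=(\cos A)\gamma+(\sin A)\gamma'$ has unit length. So $\gamma$ runs on the inner wall, where $\nabla h=o-\gamma$. For $p=e^{-t\tan A}\gamma'$ we find $p'=e^{-t\tan A}\nabla h/\cos A$. Thus $(\gamma,p)$ is a ray, and $\chi\ge\tan A$.

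The case $n=2$ is Theorem \ref{value}(iii). Let $n\ge3$. All derivatives of $o$ have norm $2\sin(A/2)$, so Proposition \ref{catch} applies. Catching up with a trajectory and then following it shows that $\alpha(\lambda)\ge1/2$ for every $\lambda>0$. Parts (i) and (ii) of Theorem \ref{value}, with $\theta=1$, complete the proof.
\end{proof}

\begin{rema}
The loss of regularity does not require a time-dependent Lagrangian. Take the exterior of the unit disc centered at this $o(t)$ in the plane. Then $\chi=\tan A$ by Corollary \ref{disc}. Let $\ell(\xi)=\min\{1,(|\xi|-1)^+\}$, which vanishes along $\gamma$, and run the proof of Theorem \ref{value}(iii) with the ray $(\gamma,p)$.

At the time $t_1$ write $y-\gamma=a_1\gamma+a_2\gamma'$, so that $a_1^2+a_2^2=\rho^2$. Since $G>0$, we have $a_2<0$. Feasibility gives $a_1\cos A\ge|a_2|\sin A-\rho^2/2$. For small $\rho$ this forces $|y(t_1)|-1\ge a_1\ge c\rho$. The cost is again at least $c\rho^2e^{-\lambda t_1}$. So for $\lambda<\chi$ the function $V(0,\cdot)$ is not H\"older of any exponent above $\lambda/\chi$, although only the wall depends on time.
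\end{rema}

\section*{Conclusions}
For bounded-speed control under Assumptions \ref{ass}, the exponential rate caused by the walls is the Doppler exponent. For $\theta>1/2$ it is also the exact threshold for Lipschitz regularity. Around a planar oval close to rest, it is positive exactly when creeping rays have a repelling periodic orbit with multiplier greater than one, and arbitrarily small motions produce such orbits. Below the threshold, the H\"older exponent depends on the dimension. For $\theta\le1/2$ we have shown a loss of Lipschitz regularity only for one constraint in the plane and $\lambda<\chi$. Nonperiodic motions and costs depending on the control are not covered.

\end{document}
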